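# Sharp Bounds on the Structural Error of Direct Preference Optimization for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) fits preference log-odds by differences of a scalar score, so failure of the Bradley–Terry model leaves an excess logistic risk $\mathcal E$ at every model capacity. Wills, Li, Ying and Zhou (2026) bound this structural error by the triangle-curl of the log-odds. Their upper bound needs square-integrable log-odds, and their lower bound needs true and fitted probabilities in $(\delta,1-\delta)$. We give two-sided bounds with none of these assumptions. We introduce a weighted triangle-curl $\mathcal J\in[0,1]$ and prove $\mathcal J/6\le\mathcal E\le C\sqrt{\mathcal J}$, with a universal constant, for all reciprocal preferences, including deterministic ones. No statistic that averages a nonnegative function of the preferences among a fixed number of responses achieves better exponents. For the original triangle-curl, we improve the constant in the lower bound from order $\delta^2$ to the optimal order $\delta/\log(1/\delta)$, with no restriction on the scores. We also show that a population DPO minimizer loses at most $15\sqrt{\mathcal J}$ in preference accuracy, which is optimal up to the constant.

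## 1 Introduction

Language models are often aligned using judgments that compare two responses to one prompt. DPO (Rafailov et al., 2023) learns from these judgments by logistic regression on score differences, as in the Bradley–Terry (BT) model (Bradley and Terry, 1952). When preferences are not of this form, part of the excess risk survives unlimited data and capacity. We call this part the structural error.

Wills et al. (2026) relate the structural error to triangle-curl, the mean square of the sum of the log-odds around a random triangle of responses. Their bounds determine the error up to constants when all comparisons are noisy, but they deteriorate as comparisons become decisive. Suppose annotators follow a total order and err with probability $\delta$. As $\delta\to0$ the structural error vanishes, while the triangle-curl upper bound diverges. Deterministic preferences are excluded altogether, and Wills et al. leave their treatment open.

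We ask how accurately triangles determine the structural error when nothing is assumed about the size of the log-odds. The difficulty lies in the upper bound. A good score must separate confidently ordered responses by large margins, yet the logistic loss charges each reversed comparison in proportion to its margin.

**Contributions.** We weight each triangle by the probability that its three comparisons form a cycle, and we saturate large values of the curl. Our main result bounds the structural error below by the resulting functional and above by its square root, for arbitrary reciprocal preferences (Theorem 1). The upper bound is achieved by an explicit bounded score. We then show that no local statistic can narrow the gap between the two exponents (Theorem 2).

For preferences bounded away from zero and one, we strengthen the lower bound of Wills et al. in both hypothesis and conclusion, and find its optimal dependence on $\delta$ (Theorem 3). We also obtain a sharp bound on contextual preference accuracy (Theorem 4) and a finite-sample guarantee that allows deterministic preferences (Corollary 5).

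### 1.1 Related Works

The closest result is Theorem 9 of Wills et al. (2026), recalled in Section 2, which builds on the combinatorial Hodge theory of Jiang et al. (2011). Dong et al. (2026) bound the error of scalar rewards from below by weighted squared cycle sums. Pukdee et al. (2026) describe BT learning as a Kullback–Leibler projection. Makur and Singh (2024) characterize the Frobenius distance to the BT family under regularity conditions.

Under the BT model, the two cyclic outcomes on a triangle are equally likely. This is a form of Kolmogorov's cycle criterion. Georgakopoulos and Tyros (2016) make it quantitative in $L^1$ by reading scores from a single pivot response, and we borrow the use of pivots from them. Their triangle discrepancy gives only an upper bound, and it stays near $1/2$ for the noisy total order above.

For deterministic tournaments, inconsistency is classically measured by circular triads (Kendall and Babington Smith, 1940). Fox and Sudakov (2008, Lemma 1.3) show that the distance to a transitive tournament is at most a constant times the square root of the triad density. Coppersmith et al. (2010) show that ordering by wins attains this distance up to a constant factor. Together these give the deterministic case of our accuracy bound, up to constants, and we use the extremal tournament of Fox and Sudakov for optimality. Triad density cannot play this role for noisy preferences, since it is positive even under the BT model.

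## 2 Background and Problem Setup

We use the setting of Wills et al. (2026). Given a prompt $X$, all responses are drawn independently from $p(\cdot\mid X)$. The measurable function $\eta(x,y,y')\in[0,1]$ is the probability that $y$ is preferred to $y'$. Our only standing assumption is reciprocity:
$$\eta(x,y,y')+\eta(x,y',y)=1.$$
Write $\sigma(t)=(1+e^{-t})^{-1}$ and $\ell(t)=\log(1+e^{-t})$. Let $h$ be the binary entropy and $\operatorname{kl}$ the Kullback–Leibler divergence between Bernoulli laws. The symbol $\lesssim$ hides only universal constants.

**Logistic risk.** A predictor $f(x,y,y')$ has risk $\mathcal L(f)=\mathbb E[\eta\,\ell(f)+(1-\eta)\ell(-f)]$, whose infimum is $\mathcal L^*=\mathbb E\,h(\eta)$. DPO uses predictors $\Delta_s(x,y,y')=s(x,y)-s(x,y')$ with $s=\tau\log(\pi/\pi_{\rm ref})$. For bounded $s$, the policy $\pi\propto\pi_{\rm ref}e^{s/\tau}$ realizes $\Delta_s$. The *structural error* is
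$$\mathcal E:=\inf_s\mathcal L(\Delta_s)-\mathcal L^*=\inf_s\mathbb E\operatorname{kl}\bigl(\eta,\sigma(\Delta_s)\bigr)\in[0,\log2],$$
where $s$ ranges over all measurable scores.

**Contextual preference accuracy.** The CPA of $f$ is
$$P(f)=\mathbb E\bigl[\eta\mathbf 1\{f>0\}+(1-\eta)\mathbf 1\{f<0\}+\tfrac12\mathbf 1\{f=0\}\bigr].$$
Its supremum is $P^*=\mathbb E\max\{\eta,1-\eta\}$. The standard calibration inequality is $P^*-P(f)\le\sqrt{2(\mathcal L(f)-\mathcal L^*)}$.

**Triangle-curl.** Let $f^*=\log\frac{\eta}{1-\eta}$ and $s^*(x,y)=\mathbb E_{U\sim p(\cdot\mid x)}f^*(x,y,U)$. Suppressing the prompt, set
$$\operatorname{curl}f^*=f^*(Y_1,Y_2)+f^*(Y_2,Y_3)+f^*(Y_3,Y_1),\qquad \mathcal I(f^*)=\mathbb E(\operatorname{curl}f^*)^2.$$
For square-integrable $f^*$ and a class $\mathcal S$ of square-integrable scores, Theorem 9 of Wills et al. states that
$$\frac{\delta^2}{6}\mathcal I(f^*)\le\inf_{s\in\mathcal S}\mathcal L(\Delta_s)-\mathcal L^*\le\frac18\inf_{s\in\mathcal S}\mathbb E(\Delta_s-\Delta_{s^*})^2+\frac1{24}\mathcal I(f^*).\tag{1}$$
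The lower bound also requires $\eta$ and every $\sigma(\Delta_s)$, $s\in\mathcal S$, to lie in $(\delta,1-\delta)$ almost surely.

## 3 Structural Error of Score-Difference DPO

We first define a functional that remains finite for deterministic preferences, together with the score that witnesses our upper bound. We then state the two-sided bound, its optimality, and its consequences. The proofs are collected in the Appendix.

**Weighted triangle-curl.** For three responses, write $\eta_{ij}=\eta(X,Y_i,Y_j)$. If each pair is compared independently, the two cyclic outcomes have probabilities
$$a=\eta_{12}\eta_{23}\eta_{31},\qquad b=\eta_{21}\eta_{32}\eta_{13}.$$
With $0/0=0$, define
$$\mathcal J:=\mathbb E\,\frac{(a-b)^2}{a+b}\in[0,1].$$
When $f^*$ is finite, $\operatorname{curl}f^*=\log(a/b)$, so
$$\mathcal J=\mathbb E\Bigl[(a+b)\tanh^2\bigl(\tfrac12\operatorname{curl}f^*\bigr)\Bigr]\le\tfrac14\mathcal I(f^*).\tag{2}$$
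When $\eta\in\{0,1\}$ almost surely, $\mathcal J$ is the probability of a circular triad.

**An explicit score.** For $\varepsilon\in(0,1/2]$, let $f$ be the log-odds of $\tilde\eta=\eta+\varepsilon^2(1-2\eta)$. With $U,V\sim p(\cdot\mid x)$, define
$$s_\varepsilon(x,y):=\mathbb E_U\int_0^{f(x,y,U)}\frac{e^{-|z|}}{\varepsilon+\mathbb E_V\,e^{-|f(x,V,U)-z|}}\,dz.\tag{3}$$
This score is measurable and satisfies $|s_\varepsilon|\le1/\varepsilon$. Each pivot $U$ and threshold $z$ split the responses into two sets, and $s_\varepsilon$ is a weighted sum of these splits. The numerator discounts thresholds far from the pivot. The denominator is chosen so that, under the BT model with $\varepsilon=0$, formula (3) returns the true score up to a function of the prompt.

**Theorem 1.** *There is a universal constant $C$ such that, for every reciprocal $\eta$, every nonempty class $\mathcal S$ of measurable scores and every $\varepsilon\in(0,1/2]$,*
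$$\frac{\mathcal J}{6}\le\inf_{s\in\mathcal S}\mathcal L(\Delta_s)-\mathcal L^*\le\frac14\inf_{s\in\mathcal S}\mathbb E(\Delta_s-\Delta_{s_\varepsilon})^2+C\Bigl(\varepsilon+\frac{\mathcal J}{\varepsilon}\Bigr).$$
*In particular,*
$$\frac{\mathcal J}{6}\le\mathcal E\le3C\sqrt{\mathcal J}.$$
*If $\delta\le\eta\le1-\delta$ almost surely for some $\delta\in(0,1/2)$, then also $\mathcal E\le15\,\mathcal J/\delta$.*

Like (1), Theorem 1 separates a score-class term from a structural term, but it needs neither boundedness nor integrability. In the bounded case, its two sides differ by a factor of order at most $1/\delta$, compared with $1/\delta^2$ in (1). The upper bound in (1) can still be the smaller one for a given distribution, and the two may be used together.

Throughout, write $B=\log\frac{1-\delta}{\delta}$. For the noisy total order, take $Y$ uniform on $[0,1]$ and $\eta(y,y')=1-\delta$ for $y>y'$. Then $\mathcal I(f^*)=B^2$ and $\mathcal J=\delta(1-\delta)(1-2\delta)^2$. The upper bound in (1) grows like $\log^2(1/\delta)$, whereas Theorem 1 gives $\mathcal E\lesssim\sqrt\delta$.

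One might hope that another functional of triangles, or of larger sets of responses, determines $\mathcal E$ more accurately. The next result rules this out.

**Theorem 2.** *Fix $r\ge3$ and a measurable $\psi:[0,1]^{\binom r2}\to[0,\infty]$, and let*
$$\Psi=\mathbb E\,\psi\bigl((\eta(X,Y_i,Y_j))_{1\le i<j\le r}\bigr).$$
*Suppose that, for some positive constants $c_1,c_2,p,q$, the inequalities $c_1\Psi^p\le\mathcal E\le c_2\Psi^q$ hold for all reciprocal preference distributions. Then $p\ge1$ and $q\le1/2$.*

*Moreover, for each $\delta\in(0,1/4]$, some distribution with $\delta\le\eta\le1-\delta$ has $\mathcal E\ge\mathcal J/(120\delta)>0$.*

Thus both exponents in Theorem 1, and the order of the factor $1/\delta$, are optimal. We next return to the unweighted triangle-curl.

**Theorem 3.** *Suppose $\delta\le\eta\le1-\delta$ almost surely, where $\delta\in(0,1/2)$. Then*
$$\mathcal E\ge\frac\delta6\max\Bigl\{\delta,\frac1{3+3B}\Bigr\}\,\mathcal I(f^*).$$
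*For every such $\delta$, some distribution satisfying this hypothesis has $\mathcal I(f^*)>0$ and $\mathcal E\le(\delta/B)\,\mathcal I(f^*)$.*

The constant is never smaller than $\delta^2/6$, and it has the optimal order $\delta/\log(1/\delta)$ as $\delta\to0$. Because $\mathcal E$ is an infimum over all scores, the bound also covers unclipped ReLU networks, to which the lower bound in (1) does not apply.

### 3.1 Contextual Preference Accuracy

Calibration and Theorem 1 bound the CPA loss of a population minimizer by a multiple of $\mathcal J^{1/4}$. A direct argument gives the correct exponent. It uses the known fact that such a minimizer orders responses by their Borda score $w(x,y)=\mathbb E_U\,\eta(x,y,U)$ (see Siththaranjan et al., 2024).

**Theorem 4.** *For every reciprocal $\eta$,*
$$P^*-P(\Delta_w)\le15\sqrt{\mathcal J}.$$
*The same bound holds for $\Delta_s$ whenever $s$ minimizes $\mathcal L(\Delta_s)$ over all measurable scores. There are distributions with arbitrarily small $\mathcal J>0$ for which every score has $P^*-P(\Delta_s)\ge\sqrt{2\mathcal J}/3$.*

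By (2), this is within a constant factor of, or smaller than, the bound $\sqrt{\mathcal I(f^*)/12}$ obtained from (1) and calibration.

### 3.2 Finite-Sample Generalization

Let $\mathcal S$ be a class of scores bounded by $R$ in absolute value, with the usual measurability conditions. Let $\mathfrak R_n(\mathcal S)$ be its expected Rademacher complexity, and let $\hat s$ minimize the empirical logistic risk over $\mathcal S$ on $n$ independent comparisons. The proof of Theorem 12 of Wills et al. (2026) shows that, with probability at least $1-\rho$,
$$\mathcal L(\Delta_{\hat s})-\inf_{s\in\mathcal S}\mathcal L(\Delta_s)\le e_n:=8\mathfrak R_n(\mathcal S)+2\log(1+e^{2R})\sqrt{\frac{\log(2/\rho)}{2n}}.$$
That step makes no assumption on $f^*$. Adding it to Theorem 1 gives the following.

**Corollary 5.** *For every reciprocal $\eta$ and $\varepsilon\in(0,1/2]$, with probability at least $1-\rho$,*
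$$\frac{\mathcal J}6\le\mathcal L(\Delta_{\hat s})-\mathcal L^*\le\frac14\inf_{s\in\mathcal S}\mathbb E(\Delta_s-\Delta_{s_\varepsilon})^2+C\Bigl(\varepsilon+\frac{\mathcal J}\varepsilon\Bigr)+e_n.$$

The target $s_\varepsilon$ is bounded even when $f^*$ is infinite. Clipping a score class at any level $R\ge1/\varepsilon$ therefore does not increase its distance to this target.

## 4 Conclusion

The weighted triangle-curl determines the structural error of DPO up to a square root for all reciprocal preferences, and no local statistic does better. It also bounds the loss in preference accuracy at the optimal rate. For bounded log-odds, we found the optimal order of the constant in the triangle-curl lower bound.

We have not optimized the constant in Theorem 1. The bounds of order $\sqrt{\mathcal J}$ and $\mathcal J/\delta$ are each sharp, but we have not determined the largest structural error for every pair $(\mathcal J,\delta)$. Our proofs also rely on conditionally independent responses, and other comparison designs remain to be studied.

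## Appendix A. Omitted Proofs

When a prompt $x$ is fixed, we write $\mu=p(\cdot\mid x)$ and $\eta_{yu}=\eta(x,y,u)$. Expectations are then over independent responses with law $\mu$, and $J=\mathbb E[(a-b)^2/(a+b)]$ is the weighted triangle-curl at that prompt. An interval $(p,q)$ is empty when $q\le p$.

### A.1 Proof of Theorem 1

We prove six lemmas and then assemble the theorem. In the lemmas, the prompt is fixed and the log-odds $f_{yu}=\log(\eta_{yu}/\eta_{uy})$ are finite. We will apply them to $\tilde\eta$.

For a triple $(y,y',u)$, write
$$F=f_{y'y},\qquad\alpha=f_{yu},\qquad\beta=f_{y'u},\qquad c=\beta-\alpha-F,\qquad\theta=\min\{1,|c|\}.$$
Then
$$a=\sigma(-F)\sigma(\beta)\sigma(-\alpha),\qquad b=\sigma(F)\sigma(-\beta)\sigma(\alpha),\qquad c=\log(a/b).$$
Both $a+b$ and $\theta$ are symmetric in the three responses. Since $\tanh^2(c/2)\ge\theta^2\tanh^2(1/2)\ge\theta^2/5$,
$$\mathbb E[(a+b)\theta^2]\le5J.\tag{4}$$

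Let $K(z)=e^{-|z|}$ and define
$$\kappa_u(z)=\mathbb E_vK(f_{vu}-z),\qquad k_u(z)=\kappa_u(z)+\varepsilon,\qquad\lambda_u(z)=\frac{K(z)}{k_u(z)}.$$
Abbreviate $k_u=k_u(0)$ and $\lambda_u(I)=\int_I\lambda_u$. The score (3) is $s(y)=\mathbb E_u\int_0^{f_{yu}}\lambda_u$.

The functions $\log K$ and $\log k_u(\cdot)$ are $1$-Lipschitz. Since $K\le4\sigma'$ and $\sigma(q)-\sigma(p)\le\sigma(q)\sigma(-p)$,
$$\lambda_u\bigl((p,q)\bigr)\le\frac4\varepsilon\,\sigma(q)\sigma(-p).\tag{5}$$

For an ordered pair $(y,y')$, set
$$N^+=\mathbb E_u\lambda_u\bigl((\alpha,\beta)\bigr),\qquad N^-=\mathbb E_u\lambda_u\bigl((\beta,\alpha)\bigr),\qquad N=N^++N^-.$$
Then $s(y')-s(y)=N^+-N^-$, and $N(y,y')=\mathbb E_u|\int_\alpha^\beta\lambda_u|$ is a pseudometric. Finally, let
$$\Lambda_y(t)=\mathbb E_u\lambda_u(t+f_{yu}).$$
This is the density of splits at displacement $t$ from $y$. We will show that it is close to one, and deduce that $N^+$ is close to $F_+$ in the sense the logistic loss requires.

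**Lemma 6.** *For every triple, $\int_{\mathbb R}K(z)K(z-\alpha)K(z-\beta)\,dz\le8(a+b)$.*

*Proof.* Let $D$ be the diameter of the three numbers $0,\alpha,\beta$, and let $z_0$ be their median. We have $|z|+|z-\alpha|+|z-\beta|\ge D+|z-z_0|$, so the integral is at most $2e^{-D}$.

The sum $a+b$ is a convex combination of $\sigma(\beta)\sigma(-\alpha)$ and $\sigma(-\beta)\sigma(\alpha)$. Each is at least $e^{-D}/4$, because $\sigma(t)\ge\frac12e^{\min\{t,0\}}$. ∎

**Lemma 7.** *Let $H=\sup_zK(z-\alpha)K(z-\beta)\lambda_u(z)$. Then $\mathbb E[\theta H]\lesssim\varepsilon+J/\varepsilon$.*

*Proof.* The logarithm of the function under the supremum is $4$-Lipschitz, so $H$ is at most twice the integral of that function. Use $\theta/k_u(z)\le\theta^2/\varepsilon+\varepsilon/k_u(z)^2$ and Lemma 6 to get
$$\theta H\le\frac{16(a+b)\theta^2}{\varepsilon}+2\varepsilon\int\frac{K(z)K(z-\alpha)K(z-\beta)}{k_u(z)^2}\,dz.$$
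Now apply (4), the identity $\mathbb E_{y,y'}[K(z-\alpha)K(z-\beta)]=\kappa_u(z)^2$, and $\int K=2$. ∎

**Lemma 8.** *The density $\Lambda_y$ satisfies*
$$\mathbb E_y\int K(t)\,k_y(t)^2\,(1-\Lambda_y(t))_+^2\,dt\lesssim\varepsilon^2+J,\tag{6}$$
$$\mathbb E_y\int K(t)\,k_y(t)\,(\Lambda_y(t)-1)_+\,dt\lesssim\varepsilon+J/\varepsilon.\tag{7}$$

*Proof.* Given $y,u,t$, put
$$z=t+f_{yu},\qquad k=k_y(t),\qquad k'=k_u(z),\qquad d=\sqrt k-\sqrt{k'}.$$
Adding $\varepsilon$ to two numbers brings their square roots closer. The triangle inequality in $L^2(\mu)$ therefore gives
$$d^2\le\mathbb E_v\Bigl(\sqrt{K(f_{vy}-t)}-\sqrt{K(f_{vu}-z)}\Bigr)^2.$$
The two arguments of $K$ differ by the curl of $(y,v,u)$. With $\theta$ referring to this triple,
$$d^2\le\mathbb E_v\bigl[\theta^2\bigl(K(f_{vy}-t)+K(f_{vu}-z)\bigr)\bigr].$$
Multiply by $K(t)K(z)$ and integrate in $t$. For the first summand, use $K(z)=K(t-f_{uy})$ and Lemma 6 with pivot $y$. For the second, use $K(t)=K(z-f_{yu})$ and Lemma 6 with pivot $u$. By (4),
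$$Q:=\mathbb E_{y,u}\int K(t)K(z)\,d^2\,dt\le80J.$$

Since $\mathbb E_uK(z)=\kappa_y(t)=k-\varepsilon$, we have
$$k\,(1-\Lambda_y(t))=\varepsilon+\mathbb E_u\bigl[K(z)(1-k/k')\bigr].\tag{8}$$
The inequality $1-k/k'\le2|d|/\sqrt k$ is trivial if $k'<k$, and otherwise follows from $1-k/k'\le2(1-\sqrt{k/k'})$. By (8) and Cauchy–Schwarz,
$$k^2(1-\Lambda_y(t))_+^2\le2\varepsilon^2+8\,\mathbb E_u[K(z)d^2].$$
Hence the left side of (6) is at most $4\varepsilon^2+8Q$.

In the other direction, $k'\ge\varepsilon$ gives
$$\frac k{k'}-1=\frac{d^2}{k'}+\frac{2d}{\sqrt{k'}}\le\frac{2d^2}\varepsilon+\frac\varepsilon{k'}.$$
Substitute this into (8). In the last term, change variables from $t$ to $z$ and average over $y$. The left side of (7) is then at most
$$\frac{2Q}\varepsilon+\varepsilon\,\mathbb E_u\int K(z)\frac{\kappa_u(z)}{k_u(z)}\,dz\le\frac{2Q}\varepsilon+2\varepsilon.\qquad∎$$

The next lemma shows that the splits separate the responses well, however large $J$ is.

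**Lemma 9.** *For every $y$, $\ \mathbb E_v\bigl[e^{-N(y,v)/8}/k_v\bigr]\le49$.*

*Proof.* Let $\nu(dv)=\mu(dv)/k_v$, a finite measure. Fix $r\ge0$, and put $S=\{v:N(y,v)\le r\}$ and $m=\nu(S)$. We claim that $m\le1+6r$.

Define the antisymmetric function $g_{vu}=2\int_0^{f_{vu}}e^{-2|z|}dz$. It satisfies $|g_{vu}|\ge1-K(f_{vu})$. Since $\lambda_u(z)\ge e^{-2|z|}/k_u$, any $v,v'\in S$ satisfy
$$\int_S|g_{vu}-g_{v'u}|\,\nu(du)\le2N(v,v')\le4r.$$
By antisymmetry,
$$2g_{vv'}=(g_{vv'}-g_{uv'})+(g_{uv}-g_{v'v})+(g_{vu}-g_{v'u}).$$
Taking absolute values and integrating over $S^3$ gives $2m\iint_{S^2}|g|\,d\nu\,d\nu\le12rm^2$.

On the other hand, $2/(k_vk_{v'})\le k_v^{-2}+k_{v'}^{-2}$ and symmetry give
$$\iint_{S^2}K(f_{vv'})\,d\nu\,d\nu\le\int_S\frac{\kappa_v(0)}{k_v^2}\,\mu(dv)\le m.$$
Thus $2m(m^2-m)\le12rm^2$, which proves the claim. Finally,
$$\int e^{-N(y,v)/8}\,\nu(dv)\le\frac18\int_0^\infty e^{-r/8}(1+6r)\,dr=49.\qquad∎$$

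We now bound the cost of margins that are too large, and then of margins that are too small.

**Lemma 10.** $\mathbb E\bigl[\sigma(-F)(N^+-F_+)_+\bigr]\lesssim\varepsilon+J/\varepsilon$.

*Proof.* Let $I=(\alpha+F_+,\beta)$, so that $I\subseteq(\alpha,\beta)$ and $|I|\le c_+$. The interval $(\alpha,\beta)$ is covered by $(\alpha,\alpha+F_+]$ and $I$. Therefore
$$(N^+-F_+)_+\le\int_0^{F_+}(\Lambda_y(t)-1)_+\,dt+\mathbb E_u\lambda_u(I).$$
For $t>0$,
$$\mathbb E_{y'}[\sigma(-F)\mathbf 1\{F>t\}]\le e^{-t}\,\mathbb E_{y'}K(F-t)\le K(t)k_y(t).$$
So (7) bounds the contribution of the first term.

The second term vanishes for $c\le0$. If $c>1$, then (5) gives
$$\sigma(-F)\lambda_u(I)\le4a/\varepsilon\le4(a+b)\theta^2/\varepsilon.$$
If $0<c\le1$, every $z\in I$ satisfies
$$K(z-\alpha)K(z-\beta)=e^{-F-c}\ge e^{-1}\sigma(-F),$$
and so $\sigma(-F)\lambda_u(I)\le e\,\theta H$. Apply (4) and Lemma 7. ∎

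**Lemma 11.** $\mathbb E\bigl[e^{-N}\min\{1,(F-N)_+\}\bigr]\lesssim\varepsilon+J/\varepsilon$.

*Proof.* Only pairs with $F>N$ contribute, and we restrict to them. Put $T=\min\{F,N+1\}$, so that the integrand is $e^{-N}(T-N)$. Let $T_1$ be the point of $[0,T]$ closest to
$$\frac T2+\frac47\log\frac{k_y}{k_{y'}},$$
and let $T_2=T-T_1$. Then $T_2$ is given by the same rule with $k_y$ and $k_{y'}$ exchanged.

Put $I=(\beta-T_2,\alpha+T_1)$. Since $T\le F$, we have $|I|\le(-c)_+$. Oriented integrals satisfy
$$\int_\alpha^{\alpha+T_1}\lambda_u+\int_{\beta-T_2}^\beta\lambda_u=\int_\alpha^\beta\lambda_u+\int_{\beta-T_2}^{\alpha+T_1}\lambda_u\le\lambda_u\bigl((\alpha,\beta)\bigr)+\lambda_u(I).$$
Average over $u$ and use $N^+\le N$ to obtain
$$T-N\le\int_0^{T_1}(1-\Lambda_y(t))_+\,dt+\int_{-T_2}^0(1-\Lambda_{y'}(t))_+\,dt+\mathbb E_u\lambda_u(I).\tag{9}$$

*The last term of (9).* We have $e^{-N}\le e^{1-T}$, and $I$ is empty for $c\ge0$. If $c<-1$, use (5), the inequality $\sigma(p+t)\le e^t\sigma(p)$ for $t\ge0$, and $\sigma(F)\ge1/2$:
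$$e^{-T}\lambda_u(I)\le\frac4\varepsilon\sigma(\alpha)\sigma(-\beta)\le\frac{8b}\varepsilon\le\frac{8(a+b)\theta^2}\varepsilon.$$
If $-1\le c<0$, then $|I|\le\theta\le1$. Each $z\in I$ thus has $|z-\alpha|\le T_1+1$ and $|z-\beta|\le T_2+1$, which gives $e^{-T}\lambda_u(I)\le e^2\theta H$. By (4) and Lemma 7, this term contributes $\lesssim\varepsilon+J/\varepsilon$.

*The two integrals in (9).* If $0<t<T_1$, then $\frac74t\le\frac78(N+1)+\log(k_y/k_{y'})$. Hence
$$e^{-N}\le e\,k_y\,e^{-7|t|/4}\,\frac{e^{-N/8}}{k_{y'}}.$$
For $-T_2<t<0$, the same holds with $y$ and $y'$ exchanged. Apply Lemma 9 to average over $y'$ in the first integral and over $y$ in the second. Their total contribution is at most
$$49e\;\mathbb E_y\int_{\mathbb R}k_y\,e^{-7|t|/4}(1-\Lambda_y(t))_+\,dt.$$
Since $k_y\le e^{|t|}k_y(t)$, Cauchy–Schwarz bounds this by
$$49e\Bigl(\int e^{-|t|/2}dt\Bigr)^{1/2}\Bigl(\mathbb E_y\int K(t)k_y(t)^2(1-\Lambda_y(t))_+^2\,dt\Bigr)^{1/2}.$$
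By (6), this is $\lesssim\sqrt{\varepsilon^2+J}\le\varepsilon+J/\varepsilon$. ∎

**The risk of the explicit score.** Remain in the setting of the lemmas. The conditional excess risk is symmetric in $(y,y')$, so its mean is at most twice its integral over $\{F\ge0\}$. On that set, with $D=N^+-N^-$, it equals
$$\ell(D)-\ell(F)+\sigma(-F)(D-F).$$
The function $\ell$ is decreasing and $|\ell'(t)|\le\min\{1,e^{-t}\}$. Hence
$$\ell(D)\le\ell(N)+2N^-,\qquad\ell(N)-\ell(F)\le e^{-N}\min\{1,(F-N)_+\}.$$
The conditional excess risk is therefore at most
$$e^{-N}\min\{1,(F-N)_+\}+\sigma(-F)(N^+-F)_++2N^-.$$
Lemmas 11 and 10 bound the first two terms. For the reversed pair $(y',y)$, the integrand of Lemma 10 equals $\sigma(F)N^-\ge N^-/2$, so that lemma bounds the third term as well. The excess risk at this prompt is thus $\lesssim\varepsilon+J/\varepsilon$.

Now let $\eta$ be arbitrary. The preferences $\tilde\eta$ are reciprocal and have finite log-odds. Averaging over prompts shows that $s_\varepsilon$ has excess risk $\lesssim\varepsilon+\tilde{\mathcal J}/\varepsilon$ under $\tilde\eta$, where $\tilde{\mathcal J}$ is the weighted triangle-curl of $\tilde\eta$. Three estimates transfer this to $\eta$.

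- Replacing $\eta$ by $\tilde\eta$ changes each of $a,b$ by at most $3\varepsilon^2$. Both partial derivatives of $(a-b)^2/(a+b)$ are at most $3$ in absolute value. So $\tilde{\mathcal J}\le\mathcal J+18\varepsilon^2$.
- The conditional risk at margin $t$ is $\log(1+e^t)-\eta t$, and $|\Delta_{s_\varepsilon}|\le2/\varepsilon$. So the risk of $s_\varepsilon$ changes by at most $2\varepsilon$.
- A label drawn from $\tilde\eta$ is a label drawn from $\eta$ and flipped independently with probability $\varepsilon^2$. So $h(\tilde\eta)\le h(\eta)+h(\varepsilon^2)\le h(\eta)+2\varepsilon$.

We conclude that
$$\mathcal L(\Delta_{s_\varepsilon})-\mathcal L^*\lesssim\varepsilon+\mathcal J/\varepsilon.\tag{10}$$

**Score classes.** Let $\varphi(t)=\operatorname{kl}(\eta,\sigma(t))$. Then $\varphi''\le1/4$, and Pinsker's inequality gives $2(\varphi')^2\le\varphi$. Consequently
$$\varphi(t+d)\le\varphi(t)+|\varphi'(t)d|+d^2/8\le2\varphi(t)+d^2/4.$$
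Take $t=\Delta_{s_\varepsilon}$ and $d=\Delta_s-\Delta_{s_\varepsilon}$, and use (10). This proves the upper bound for $\mathcal S$. The bound on $\mathcal E$ follows with $\mathcal S=\{s_\varepsilon\}$ and $\varepsilon=\sqrt{\mathcal J}/2$, or with $\varepsilon\to0$ if $\mathcal J=0$.

**The lower bound.** Fix a score and a triple. The sum of the three conditional excess risks is the Kullback–Leibler divergence between two product laws on the eight outcomes of the three comparisons. The BT law gives equal mass to the two cycles. Apply the chain rule, conditioning on whether the outcome is a cycle, and then Pinsker's inequality:
$$\sum_{i<j}\operatorname{kl}\bigl(\eta_{ij},\sigma(\Delta_s(Y_i,Y_j))\bigr)\ge(a+b)\operatorname{kl}\Bigl(\frac a{a+b},\frac12\Bigr)\ge\frac{(a-b)^2}{2(a+b)}.\tag{11}$$
The conclusion is trivial if $a+b=0$. Taking expectations gives $3(\mathcal L(\Delta_s)-\mathcal L^*)\ge\mathcal J/2$.

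**The bounded case.** Use the triple notation with $f=f^*$, so that $|\alpha|,|\beta|\le B$ almost surely. Put $G=\beta-\alpha$. By convexity, the excess risk of $s^*$ is at most $\mathbb E\operatorname{kl}(\sigma(F),\sigma(G))$. In view of (4), it suffices to show
$$\operatorname{kl}(\sigma(F),\sigma(G))\le3(a+b)\theta^2/\delta.$$
Exchanging $y$ and $y'$ if necessary, assume $c\ge0$.

The sum $a+b$ is affine in each of the three preference probabilities. Evaluating it at the vertices of $[\delta,1-\delta]^3$ gives $a+b\ge\delta(1-\delta)\ge\delta/2$. If $c\le1$, the divergence is at most $c^2/8$, and the claim follows.

If $c>1$, then
$$\operatorname{kl}(\sigma(F),\sigma(G))=\int_F^G(\sigma(t)-\sigma(F))\,dt\le\sigma(-F)\log(1+e^G).$$
Here $\sigma(-F)=a(1+e^{-\beta}+e^\alpha+e^{-G})$ and $\log(1+e^G)\le\min\{e^{G/2},e^G\}$. The divergence is therefore at most
$$a\,(e^{G/2}+e^{-\alpha}+e^\beta+1)\le a\,(3e^B+1)\le3a/\delta.$$
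This completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

Take a single prompt and $Y$ uniform on $[0,1]$. Under $\eta^{(0)}$, the larger response always wins. The scores $s(y)=Ly$ with $L\to\infty$ show that $\mathcal E=0$, so $\Psi=0$. Every transitive tournament on $r$ labels occurs with positive probability, so $\psi$ vanishes on all of them.

For $m\ge1$, let $\eta^{(m)}$ be the following continuous version of the tournament of Fox and Sudakov (2008). Divide $[0,1]$ into $3m$ equal intervals, grouped into $m$ consecutive blocks of three. The larger response wins, except that within each block the lowest interval beats the highest.

A triple is cyclic exactly when it meets all three intervals of one block. Hence $\mathcal J=2/(9m^2)$. For any score, the three margins along such a cycle sum to zero. By convexity their logistic losses sum to at least $3\log2$, and their CPA losses sum to at least one. Each unordered pair of distinct intervals has probability $2/(9m^2)$. Since $\mathcal L^*=0$ and $P^*=1$, summing over blocks gives
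$$\mathcal E\ge\frac{2\log2}{3m},\qquad P^*-P(\Delta_s)\ge\frac2{9m}\quad\text{for every }s.\tag{12}$$

The assumed lower bound forces $\Psi<\infty$. So $\psi$ is finite on every tournament that has positive probability under some $\eta^{(m)}$. There are finitely many tournaments on $r$ labels, so these values are bounded uniformly in $m$. A sample of $r$ responses is nontransitive with probability at most $\binom r3\cdot2/(9m^2)$. Thus $\Psi=O(m^{-2})$, and (12) forces $q\le1/2$.

Next take two prompts, carrying $\eta^{(1)}$ with probability $\rho$ and $\eta^{(0)}$ otherwise. Both $\mathcal E$ and $\Psi$ equal $\rho$ times their values under $\eta^{(1)}$, which are positive and finite. Letting $\rho\to0$ gives $p\ge1$.

For the last assertion, take responses $0,1,2,3$ with masses $1-3\delta,\delta,\delta,\delta$. Response $0$ beats each of the others with probability $1-\delta$, and $\eta_{12}=\eta_{23}=\eta_{31}=2/3$. There are three kinds of triples.

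- Triples with a repeated response have $a=b$.
- Triples of distinct responses containing $0$ have total probability at most $18\delta^2$, and have $a+b\le\delta$.
- The triple $\{1,2,3\}$ has probability $6\delta^3$, and has $(a-b)^2/(a+b)=49/243>1/5$.

Hence $0<\mathcal J\le24\delta^3$. Each unordered pair in $\{1,2,3\}$ has probability $2\delta^2$, so (11) gives $\mathcal E\ge\delta^2/5\ge\mathcal J/(120\delta)$. ∎

### A.3 Proof of Theorem 3

Let $Z=f^*-\Delta_{s^*}$. It is the average of $\operatorname{curl}f^*$ over the third response, so $|Z|\le3B$. It is antisymmetric, and its average over either response is zero. Lemma 16 of Wills et al. (2026) states that $\mathbb EZ^2=\mathcal I(f^*)/3$.

Let $s$ be any score with finite risk. The conditional risk is at least $\delta|\Delta_s|$, so $\Delta_s$ is integrable, and $s(x,\cdot)$ is integrable for almost every $x$. The vanishing averages of $Z$ then give $\mathbb E[Z\Delta_s]=\mathbb E[Z\Delta_{s^*}]=0$. Therefore
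$$\mathbb E[Z(f^*-\Delta_s)]=\mathbb EZ^2.$$

For $|r|\le\delta$, direct expansion gives
$$\operatorname{kl}(\eta,\sigma(t))=r(f^*-t)-\operatorname{kl}(\eta-r,\eta)+\operatorname{kl}(\eta-r,\sigma(t)).\tag{13}$$
Let $g(t)=(1+t)\log(1+t)-t$. For $t\in[0,1]$,
$$g(t)\le\frac{t^2}2,\qquad g(-t)=\sum_{j\ge2}\frac{t^j}{j(j-1)}\le\frac{t^2+t^3}2.$$
Hence
$$\operatorname{kl}(\eta-r,\eta)=\eta\,g\Bigl(-\frac r\eta\Bigr)+(1-\eta)\,g\Bigl(\frac r{1-\eta}\Bigr)\le\frac{r^2}{2\delta(1-\delta)}+\frac{|r|^3}{2\delta^2}.$$
In (13), take $t=\Delta_s$ and $r=\delta\xi Z$ with $0<\xi\le1/(3B)$, and drop the last term. Taking expectations gives
$$\mathcal L(\Delta_s)-\mathcal L^*\ge\frac{\delta\xi}6\Bigl(2-\frac\xi{1-\delta}-3B\xi^2\Bigr)\mathcal I(f^*).$$

The bracket is at least one for two admissible choices of $\xi$.

- For $\xi=1/(3+3B)$, we have $\xi/(1-\delta)\le2/3$ and $3B\xi^2\le1/3$.
- The choice $\xi=\delta$ is admissible because $1/\delta=1+e^B\ge2+B+B^2/2\ge3B$. Here $\xi/(1-\delta)=e^{-B}$ and $3B\delta^2\le\frac34Be^{-B}\le1-e^{-B}$.

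This proves the lower bound.

For optimality, take three equally likely responses $1,2,3$ with $\eta_{ij}=1-\delta$ for $i>j$. Then $\mathcal I(f^*)=2B^2/9$. The score $s(i)=iB$ fits every pair except $\{1,3\}$, which has probability $2/9$. Its conditional excess risk on that pair is $\ell(2B)-\ell(B)+\delta B\le\delta B$. Thus $\mathcal E\le(\delta/B)\,\mathcal I(f^*)$. ∎

### A.4 Proof of Theorem 4

Fix a prompt and any $\varepsilon>0$. Put $t(y,y')=|2\eta_{yy'}-1|$, and let
$$\mathcal W=\bigl\{(y,y'):(2\eta_{yy'}-1)(w(y)-w(y'))\le0\bigr\}.$$
The CPA loss of $w$ at this prompt is at most $\mathbb E[t\,\mathbf 1_{\mathcal W}]$. Define
$$m_u(y,y')=\eta_{yu}\eta_{uy'}+\eta_{y'u}\eta_{uy},\qquad M(y,y')=\mathbb E_u\,m_u(y,y').$$
We establish three estimates.

First, reciprocity gives $\mathbb E_u[\eta_{yu}\eta_{uy'}-\eta_{y'u}\eta_{uy}]=w(y)-w(y')$, an identity also used by Chatterjee and Bhattacharya (2026). It follows that
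$$2\,\mathbb E_u(a-b)=(2\eta_{yy'}-1)M-(w(y)-w(y')),\qquad\mathbb E_u(a+b)\le M.$$
On $\mathcal W$ we therefore have $|\mathbb E_u(a-b)|\ge tM/2$. Cauchy–Schwarz yields $t^2M\le4\,\mathbb E_u[(a-b)^2/(a+b)]$ there, and so
$$\mathbb E[t^2M\,\mathbf 1_{\mathcal W}]\le4J.\tag{14}$$

Second, $m_u(y,y')$ is the probability that independent Bernoulli variables with means $\eta_{yu}$ and $\eta_{y'u}$ differ. Hence $M$ satisfies the triangle inequality. Every tournament on three vertices contains a directed path of length two, so
$$m_u(v,v')+m_v(u,v')+m_{v'}(u,v)\ge1.$$
Integrating over $S^3$, where $S=\{v:M(y,v)\le\varepsilon\}$, gives $\mu(S)^3\le6\varepsilon\,\mu(S)^2$ for every $y$. Thus
$$\Pr(M\le\varepsilon)\le6\varepsilon.\tag{15}$$

Third, $M(y,y')\ge\mathbb E_u\min\{\eta_{yu},\eta_{uy}\}\ge\frac14\mu\{u:t(y,u)\le1/2\}$. Therefore
$$\mathbb E\bigl[\mathbf 1\{t\le1/2\}/M\bigr]\le4.\tag{16}$$

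For $t\le1/2$, use $t\le t^2M/\varepsilon+\varepsilon/(4M)$. For $t>1/2$, use $t\le2t^2M/\varepsilon+\mathbf 1\{M\le\varepsilon\}$. Combining (14)–(16) and averaging over prompts gives
$$P^*-P(\Delta_w)\le8\mathcal J/\varepsilon+7\varepsilon.$$
The infimum over $\varepsilon$ is $2\sqrt{56\mathcal J}\le15\sqrt{\mathcal J}$.

Suppose now that $s$ minimizes the population risk. Differentiating in any bounded direction $g$ gives $\mathbb E[(\sigma(\Delta_s)-\eta)\Delta_g]=0$. Since $\sigma(\Delta_s)-\eta$ is antisymmetric,
$$w(x,y)=\mathbb E_U\,\sigma\bigl(s(x,y)-s(x,U)\bigr)\quad\text{almost surely}.$$
For fixed $x$, the right side is a strictly increasing function of $s(x,y)$. Hence $\Delta_s$ and $\Delta_w$ have the same sign almost surely, and $P(\Delta_s)=P(\Delta_w)$.

The final assertion follows from (12), since $\mathcal J=2/(9m^2)$ for $\eta^{(m)}$. ∎
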